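\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp thresholds govern error-free learning of entanglement with quantum kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum kernel classifier can label almost all states correctly and still be wrong on some. We ask how many random examples it needs before it is wrong on none, for the task of telling separable from maximally entangled pure states of two $d$-level systems. The average error of the two-copy support vector machine vanishes as soon as the number $N$ of examples per class diverges. Its worst case instead has two sharp thresholds as $d\to\infty$. The last misclassified separable state disappears at $N=(64/27)d^2$. The last misclassified maximally entangled state disappears at $N=\Gamma d^3$, where $\Gamma$ is given by a variational formula and lies between $(4/5)^5$ and $1/3$. Error-free kernel expansions with arbitrary coefficients begin to exist at exactly half of this second threshold. Using $c$ copies raises the requirement to order $d^{c+1}$, whereas clipping the kernel lowers it to $\mathcal O(d^2)$.
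\end{abstract}

\maketitle

{\it Introduction}:--
Generalization bounds for quantum classifiers control the probability of mislabelling a random test state \cite{BPP,BPJS,Caro,Catak}. A classifier that is meant to certify a property must meet a stricter standard. The states submitted to it need not be random, so it should make no mistake at all.

Banchi, Pereira and Zamboni \cite{BPZ} proposed a model in which the two standards can be compared. A learner must distinguish separable from maximally entangled states of two $d$-level systems, using their overlaps with $N$ examples of each kind. An error-free two-copy observable exists, and the learner approaches it as $N\to\infty$. With exact overlaps, they found that a number of examples independent of $d$ gives a small average error, while a general bound and a comparison with 2-designs pointed to $N\sim d^4$. Their analysis then concentrated on shot noise.

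Here we ask when the learnt observable becomes correct on \emph{every} state of the two classes. Machine learning has been used to construct entanglement witnesses \cite{Greenwood,Rosebush,BP}, and quantum classifiers are known to be vulnerable to perturbations of their inputs \cite{LW,MB}. To our knowledge, however, the amount of random data at which misclassified states cease to exist has not been determined.

Mathematically, the question concerns uniform convergence of empirical moments \cite{GR,ALPT}. The sharpest general bound we know is Theorem 2.2 of Ref.~\cite{ACS}. Applied to the overlaps between the two classes, it asks for order $d^2$ examples when the test state is separable and order $d^4$ when it is maximally entangled, with unspecified constants. We find the exact constant in the first case. In the second we show that the true order is $d^3$, characterize the constant, and prove that the best possible choice of coefficients gains exactly a factor of two.

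{\it Problem definition}:--
We identify a vector $\sum_{ij}\psi_{ij}|i,j\rangle$ with the matrix $(\psi_{ij})$. Let
\begin{equation}
\mathcal M_+=\{ab^\dagger:\ a,b\in\mathbb C^d,\ \|a\|=\|b\|=1\},\qquad \mathcal M_-=U(d),
\end{equation}
and let $r_+=1$ and $r_-=d$ be the Schmidt ranks. The states with label $y$ are $Z/\sqrt{r_y}$ with $Z\in\mathcal M_y$. They are separable for $y=+1$ and maximally entangled for $y=-1$. Each class carries a uniform distribution, generated by Haar-random local unitaries. The training set $(\psi_n,y_n)_{n\le 2N}$ contains $N$ independent uniform states from each class.

Fix the number of copies $c\ge2$, and put $p=2c$ and $q=p/(p-1)$. The case studied in Ref.~\cite{BPZ} is $c=2$. The kernel is $K(\phi,\psi)=|\langle\phi|\psi\rangle|^p$, and we write $k=d^pK$. If one argument is fixed in class $y$ and the other is uniform in class $y'$, the mean $\Delta_{yy'}$ of $k$ is, for $d\ge c$,
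\begin{equation}
\Delta_{+-}=\Delta_{-+}=\frac{d^c}{\binom{d+c-1}{c}}=c!\left[1-\frac1d\binom c2+\mathcal O(d^{-2})\right],\qquad
\Delta_{++}=\Delta_{+-}^2,\qquad \Delta_{--}=c!.
\label{eq:Delta}
\end{equation}
These follow from the Beta$(1,d-1)$ law of the squared overlap of random unit vectors and from the moments of $\Tr U$ \cite{DE}. Replacing $c$ by its multiples shows that every moment of $k$ stays bounded as $d\to\infty$.

A real function $f$ is \emph{correct on class $y$} if $yf(\psi)>0$ for all states $\psi$ of that class, and \emph{error-free} if it is correct on both classes. All limits are for $d\to\infty$. ``With high probability'' means with probability tending to one over the training set.

{\it Learning formulation}:--
A \emph{kernel expansion} is a function
\begin{equation}
f(\psi)=\sum_n\alpha_ny_nK(\psi_n,\psi)+\beta,\qquad \alpha_n,\beta\in\mathbb R.
\label{eq:exp}
\end{equation}
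It is the expectation value of an observable on $c$ copies of $\psi$. We consider both learners of Ref.~\cite{BPZ}, with exact kernel values. The \emph{support vector machine} (SVM) \cite{CL} maximizes
$\sum_n\alpha_n-\frac12\sum_{n,m}\alpha_n\alpha_my_ny_mK(\psi_n,\psi_m)$
subject to $\sum_n\alpha_ny_n=0$ and $0\le\alpha_n\le C_{\rm box}$, and takes $\beta$ from the optimality conditions. We allow any $C_{\rm box}\ge1$, which includes the default value $1$. The \emph{mean classifier} is
\begin{equation}
f_{\rm mean}=F_+-F_--\theta,\qquad F_y(\psi)=\frac1N\sum_{n:\,y_n=y}k(\psi_n,\psi),\qquad
\theta=\frac{\hat\Delta_{++}-\hat\Delta_{--}}2,
\label{eq:mean}
\end{equation}
where $\hat\Delta_{yy}$ averages $k$ over distinct training states of class $y$. By Eq.~\eqref{eq:Delta}, for large $d$ and $N$ both $\theta$ and the typical margin $yf_{\rm mean}$ are close to
\begin{equation}
g=c!\,(c!-1)/2 .
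\end{equation}

{\it Two thresholds}:--
For a finitely supported positive measure $\nu$ on $[0,\infty)$, of any finite mass, define
\begin{equation}
s_\nu(t)=\int\frac{w^2t^2}{1+w^2t^2}\,d\nu(w),\qquad
\Lambda(\nu)=\frac2\pi\int_0^\infty\chi(s_\nu(t))\,\frac{dt}{t^2},
\label{eq:Lambda}
\end{equation}
where $\chi(s)=s-s^2/2$ for $s\le1$ and $\chi(s)=1/2$ for $s\ge1$. The two constants of the problem are
\begin{equation}
\Gamma_+=\sup\Big\{\sum_i[u_i(2-u_i)]^c:\ u_i\in[0,1],\ \sum_iu_i\le2\Big\},\qquad
\Gamma_-=\sup\Big\{\Lambda(\nu)^p:\ \int w^q\,d\nu\le1\Big\},
\label{eq:Gamma}
\end{equation}
where the first supremum is over finite sequences. Both are positive and finite. Set
\begin{equation}
N_+=\Gamma_+d^{\,c}/g,\qquad N_-=\Gamma_-d^{\,c+1}/g .
\end{equation}
In Appendices \ref{app:svm}--\ref{app:uniform} we prove the following.

\begin{thm}\label{thm:main}
Fix $c\ge2$ and $\epsilon>0$, and let $N\to\infty$ with $N=o(d^{2c})$. Let $f$ be the SVM or the mean classifier. Its probability of mislabelling a uniformly random test state tends to zero. Moreover, for each $y=\pm1$, with high probability:
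\begin{enumerate}
\item if $N\ge(1+\epsilon)N_y$, then $f$ is correct on class $y$;
\item if $N\le(1-\epsilon)N_y$, then $yf(\psi)<0$ for some state $\psi$ of class $y$.
\end{enumerate}
For $c=2$ the thresholds are
\begin{equation}
N_+=\frac{64}{27}\,d^2,\qquad N_-=\Gamma_-d^3,\qquad \Big(\frac45\Big)^5\le\Gamma_-<\frac13 .
\label{eq:c2}
\end{equation}
\end{thm}

Between the two thresholds the classifier acts as a witness for pure states: the answer ``entangled'' is always right, but some maximally entangled states are missed.

{\it Understanding the errors}:--
The squared overlap between states of opposite classes is typically $d^{-2}$ and never exceeds $d^{-1}$. An example that reaches this maximum shifts the score \eqref{eq:mean} by $d^c/N$ in the wrong direction. A test state of Schmidt rank $r$ can come close to the maximum with about $r$ examples at once. We show that the largest total shift is $\Gamma_yr_yd^c/N$, and that the remaining examples contribute their average value. Errors disappear when this shift falls below $g$.

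For $c=2$, misclassified states are easy to write down. Add three of the unitaries in the training set, and let $a,b$ be the leading left and right singular vectors of the sum. The separable state $ab^\dagger$ is called entangled up to the threshold $N_+$. For the other class, add $\lfloor4d/5\rfloor$ of the rank-one matrices in the training set, and let $U$ be a unitary polar factor of the sum. The maximally entangled state $U/\sqrt d$ is called separable up to $N=(4/5)^5d^3$, which is within $2\%$ of $N_-$.

These errors are not caused by shot noise. For the mean classifier, the $S$ shots per pair taken during training affect only $\theta$. When $c=2$, the variance estimate in Appendix E of Ref.~\cite{BPZ} gives $\theta\to g$ whenever $NS\gg d^4$. Theorem~\ref{thm:main} then applies unchanged to the expectation value of the learnt observable. More shots at the test stage only make the wrong answers more reproducible.

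{\it Learning with arbitrary coefficients}:--
One might hope to remove the errors with another loss function, another regularizer, or adversarial tuning of the coefficients. In Appendix~\ref{app:all} we determine how much any such method can gain.

\begin{thm}\label{thm:all}
Fix $c\ge2$ and $\epsilon>0$. If $N\ge(1+\epsilon)N_-/2$, then with high probability some kernel expansion \eqref{eq:exp} is error-free. If $N\le(1-\epsilon)N_-/2$, then with high probability no choice of real coefficients $\alpha_n,\beta$ is error-free.
\end{thm}

The impossibility holds even for a learner who knows entanglement theory and has classical descriptions of the training states. The factor of two is obtained by changing the offset alone. At $N\sim d^{c+1}$ no separable state scores appreciably below its class average, so the decision boundary can be moved next to that average.

{\it Learning with a clipped kernel}:--
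Since the errors come from a few unusually large kernel values, it is natural to cap those values. This leaves the class \eqref{eq:exp}, but it needs only classical post-processing of the same overlaps. In Appendix~\ref{app:uniform} we prove

\begin{thm}\label{thm:clip}
For each $c\ge2$ there are constants $W$ and $C$ with the following property. If $N\ge Cd^2$, the mean classifier built from $\min\{k,W\}$ in place of $k$ is error-free with high probability.
\end{thm}

Thus the overlaps with $\mathcal O(d^2)$ examples already contain enough information. Using them linearly, as in Eq.~\eqref{eq:exp}, costs an extra factor of order at least $d^{c-1}$.

{\it Discussion}:--
For the two-copy learners of Ref.~\cite{BPZ}, small average error, correctness on all separable states and correctness on all maximally entangled states set in at three different scales: $1$, $d^2$ and $d^3$. A random test set gives no warning of the last two, because the average error has vanished long before. For fixed $c$ and large $d$, a kernel of higher degree makes the worst case harder.

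Our results are asymptotic in $d$, and we have not estimated finite-size corrections. We have no closed form for $\Gamma_-$, and we do not prove that the order $d^2$ in Theorem~\ref{thm:clip} is optimal. It also remains open whether carefully chosen examples allow an error-free two-copy SVM with $o(d^3)$ support vectors.

\appendix

\section{The support vector machine has almost equal weights}\label{app:svm}

In the appendices, $C$ denotes constants that depend only on $c$. For random quantities, $o(1)$ means convergence to zero in probability. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

Given $\psi_n$, the variables $k(\psi_m,\psi_n)$ with $m\ne n$ and $y_m=y$ are i.i.d.\ with bounded fourth moment. Their average deviates from $\Delta_{y_ny}$ by more than $\delta$ with probability $\mathcal O(\delta^{-4}N^{-2})$. A union bound gives, whenever $N\to\infty$,
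\begin{equation}
\max_{n,y}\Big|\frac1N\sum_{m\ne n:\,y_m=y}k(\psi_m,\psi_n)-\Delta_{y_ny}\Big|=o(1).
\label{eq:rows}
\end{equation}
The next lemma rests on the fact that every example is a support vector, a phenomenon familiar from high-dimensional classification \cite{HMX}.

\begin{lem}\label{lem:svm}
If $N\to\infty$ and $N=o(d^p)$, both classifiers are positive multiples of
\begin{equation}
(1+o(1))F_+(\psi)-(1+o(1))F_-(\psi)-g+o(1),
\label{eq:form}
\end{equation}
with error terms uniform in $\psi$.
\end{lem}

\begin{proof}
For the mean classifier, Eq.~\eqref{eq:rows} gives $\theta=g+o(1)$.

For the SVM, put $\kappa=N/d^p\to0$ and write the kernel matrix as $I+D$. Let $\mathbf y$ be the vector of labels and $\mathbf 1$ the vector of ones. By Eq.~\eqref{eq:rows}, $D$ has row sums $\mathcal O(\kappa)$, and $D\mathbf y=\kappa(g\mathbf 1+g\mathbf y+o(1))$ in the maximum norm.

Let $P$ project orthogonally onto $\mathbf 1^\perp$, which contains $\mathbf y$. The equation $\omega=\mathbf y-PD\omega$ has a solution $\omega=\mathbf y+\mathcal O(\kappa)$ in the maximum norm, and $\omega\perp\mathbf 1$. Let $-\beta$ be the mean entry of $D\omega$. Then $(I+D)\omega+\beta\mathbf 1=\mathbf y$, and
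\begin{equation}
\beta=-\kappa(g+o(1)),\qquad \alpha_n:=y_n\omega_n=1-\kappa(g+o(1))\in(0,1).
\end{equation}
These values satisfy the Karush--Kuhn--Tucker conditions with no box constraint active. Since $I+D$ is positive definite, they are the unique solution. Dividing Eq.~\eqref{eq:exp} by $\kappa$ gives Eq.~\eqref{eq:form}.
\end{proof}

\section{Trace norm of a sum of separable states}\label{app:trace}

The limiting singular values of sums of random rank-one matrices are known from free probability \cite{BG}. We derive the formula we need directly.

\begin{lem}\label{lem:trace}
Fix $L$ and $W$. Let $M=\sum_{n\le\ell}w_na_nb_n^\dagger$, with $\ell\le Ld$, deterministic weights $w_n\in[0,W]$, and independent uniform unit vectors $a_n,b_n$. Put $\nu=d^{-1}\sum_n\delta_{w_n}$. Then $\E\|M\|_1/d=\Lambda(\nu)+o(1)$, uniformly in $\ell$ and the weights.
\end{lem}

\begin{proof}
Let $V_n=a_n\oplus b_n$, a $2d\times2$ matrix, and let
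\begin{equation}
H=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}=\sum_nw_nV_n\sigma_xV_n^\dagger,\qquad R=(H-i\eta)^{-1},
\end{equation}
with $\eta>0$ fixed. Both diagonal blocks of $R$ have trace $idt$, where $t=d^{-1}\Tr[\eta(M^\dagger M+\eta^2)^{-1}]$. Let $R_n$ be the resolvent with the $n$th term removed. This rank-two change alters $t$ by $\mathcal O(1/d)$. As $R_n$ is independent of $V_n$ and has norm at most $1/\eta$, we get $Q_n:=V_n^\dagger R_nV_n=itI+\mathcal O(d^{-1/2})$. Here and below the errors are in root mean square.

The resolvent identity reads $V_n^\dagger RV_n(I+w_n\sigma_xQ_n)=Q_n$. Hence
$V_n^\dagger RV_n=it(I+iw_nt\sigma_x)^{-1}+\mathcal O(d^{-1/2})$. Inserting this into
$2d(1-\eta t)=\Tr[HR]=\sum_nw_n\Tr[\sigma_xV_n^\dagger RV_n]$ gives
\begin{equation}
1-\eta t=s_\nu(t)+\mathcal O(d^{-1/2}).
\end{equation}
The function $t\mapsto\eta t+s_\nu(t)$ has slope at least $\eta$. Therefore $t=t_\eta+\mathcal O(d^{-1/2})$, where $t_\eta$ solves $\eta t_\eta+s_\nu(t_\eta)=1$.

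We have $\|M\|_1/d=\frac2\pi\int_0^\infty(1-\eta t)\,d\eta$. Both $\E[1-\eta t]$ and $s_\nu(t_\eta)$ lie between $0$ and $\min\{1,LW^2/\eta^2\}$, because $\E\|M\|_2^2=\sum_nw_n^2$ and $t_\eta\le1/\eta$. By dominated convergence,
$\E\|M\|_1/d=\frac2\pi\int_0^\infty s_\nu(t_\eta)\,d\eta+o(1)$.
Finally, $x<t_\eta$ is equivalent to $\eta<(1-s_\nu(x))/x$. Exchanging integrals and then integrating by parts,
\begin{equation}
\int_0^\infty s_\nu(t_\eta)\,d\eta=\int_0^\infty s_\nu'(x)\,\frac{\max\{1-s_\nu(x),0\}}x\,dx=\int_0^\infty\chi(s_\nu(x))\,\frac{dx}{x^2}.\qedhere
\end{equation}
\end{proof}

{\it The constants for $c=2$.}
Here $g=1$. On $[0,1]$ we have $u^2(2-u)^2\le\frac{32}{27}u$, with equality at $u=2/3$. Hence $\Gamma_+=64/27$, attained by three equal $u_i$.

For $\Gamma_-$ we use the elementary integrals
\begin{equation}
\frac2\pi\int_0^\infty s_{\delta_w}(t)\,\frac{dt}{t^2}=w,\qquad
\frac2\pi\int_0^\infty s_{\delta_w}(t)s_{\delta_{w'}}(t)\,\frac{dt}{t^2}=\frac{ww'}{w+w'} .
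\end{equation}
They give $\Lambda(\frac45\delta_w)=\frac{16}{25}w$. Choosing $w^{4/3}=5/4$ yields $\Gamma_-\ge(4/5)^5$.

For the upper bound, concavity gives $\chi(s)\le s_0^2/2+(1-s_0)s$ for all $s\ge0$ and $s_0\in[0,1]$. Take $s_0=s_{\nu_0}(t)$ with $\nu_0=\frac45\delta_1+\frac15\delta_{1/64}$. For every $\nu$ we obtain
\begin{equation}
\Lambda(\nu)\le A_0+\frac15\int w^{4/3}\,\zeta(w^{1/3})\,d\nu(w),\qquad
A_0=\frac4{25}+\frac4{1625}+\frac1{6400},\qquad
\zeta(x)=\frac{4x^2}{1+x^3}+\frac{64x^2}{1+64x^3}.
\end{equation}
We claim that $\zeta\le3$. For $x\le0.45$, the two terms are at most $0.81$ and $2^{8/3}/3<2.12$. For $x\ge0.45$, the second term is at most $1/x$, and
\begin{equation}
3-\frac1x-\frac{4x^2}{1+x^3}=\frac{(x-1)^2(3x^2+x-1)}{x(1+x^3)}\ge0 .
\end{equation}
Now suppose $\int w^{4/3}d\nu\le1$, and dilate $\nu$ by the factor $\lambda=(5A_0)^{3/4}$. This multiplies $\Lambda$ by $\lambda$, so $\lambda\Lambda(\nu)\le A_0+\frac35\lambda^{4/3}=4A_0$. It follows that $\Gamma_-\le256A_0/125<0.3331$, which proves Eq.~\eqref{eq:c2}.

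\section{Aligning a test state with a few examples}\label{app:few}

Fix the label $y$ of the test state and put $r=r_y$. Let $X_1,X_2,\dots$ be the matrices in $\mathcal M_{-y}$ that represent the examples of the opposite class. For $Z\in\mathcal M_y$ and $\psi=Z/\sqrt r$,
\begin{equation}
F_{-y}(\psi)=\frac{d^c}N\sum_{n\le N}\xi_n(Z)^p,\qquad \xi_n(Z):=|\Tr Z^\dagger X_n|\le1.
\label{eq:xi}
\end{equation}
Define $\|M\|_{(y)}=\max_{Z\in\mathcal M_y}|\Tr Z^\dagger M|$. This is the operator norm for $y=+1$ and the trace norm for $y=-1$. For an index set $J$, the duality of $\ell_p$ and $\ell_q$ gives
\begin{equation}
T_J:=\max_{Z\in\mathcal M_y}\sum_{n\in J}\xi_n(Z)^p=\max_{w\in\mathbb C^J,\ \|w\|_q\le1}\Big\|\sum_{n\in J}w_nX_n\Big\|_{(y)}^p .
\label{eq:T}
\end{equation}

\begin{lem}\label{lem:few}
(a) For each $\gamma<\Gamma_y$ there is an integer $L$ such that $T_{\{1,\dots,Lr\}}\ge\gamma r$ with high probability.
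(b) Fix $\gamma>\Gamma_y$ and an integer $L$, and let $N\le d^p$. With high probability, $T_J\le\gamma r$ for all $J\subset\{1,\dots,N\}$ with $|J|\le Lr$.
\end{lem}

\begin{proof}
Fix $J$ with $|J|\le Lr$ and $w$ with $\|w\|_q\le1$, and put $\Psi(w)=\|\sum_{n\in J}w_nX_n\|_{(y)}$. Its law depends only on the moduli $|w_n|$, so we may take $w_n\ge0$.

Since $\|w\|_2\le1$, the function $\Psi(w)$ is $\sqrt2$-Lipschitz in the underlying unitaries or unit vectors, with the Euclidean product metric. Concentration on products of unitary groups \cite{MM}, which covers spheres by taking first columns, gives an absolute $c_0>0$ with
\begin{equation}
\Pr\big[\,|\Psi(w)-\E\Psi(w)|>\delta r^{1/p}\big]\le2\exp(-c_0\delta^2d\,r^{2/p}).
\label{eq:conc}
\end{equation}

For $y=+1$, the norm of a fixed linear combination of independent Haar unitaries converges to that of free Haar unitaries \cite{CM}. The latter is given by the formula of Akemann and Ostrand \cite{AO}. These two results were combined in Ref.~\cite{CFN} to study random channels. They give
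\begin{equation}
\lim_{d\to\infty}\E\Psi(w)=\min_{t\ge0}\Big\{2t+\sum_n\big(\sqrt{t^2+w_n^2}-t\big)\Big\}
=\max_{u_n\in[0,1],\ \sum_nu_n\le2}\ \sum_nw_n\sqrt{u_n(2-u_n)} .
\end{equation}
The second equality is Lagrange duality, since $\sqrt{t^2+w^2}-t=\max_{u\in[0,1]}\{w\sqrt{u(2-u)}-tu\}$. The supremum of the limit over $w$ and $L$ is $\Gamma_+^{1/p}$.

For $y=-1$, put $w_n'=d^{1/q}w_n$, so that $d^{-1}\sum_nw_n'^{\,q}\le1$. The terms with $w_n'>W$ contribute at most $W^{1-q}$ to $d^{-1}\|\sum_nw_n'X_n\|_1=d^{-1/p}\Psi(w)$. Apply Lemma~\ref{lem:trace} to the other terms and let $W\to\infty$. This gives $\E\Psi(w)\le(\Gamma_-^{1/p}+o(1))d^{1/p}$, uniformly in $w$. Conversely, let $\nu$ be admissible in Eq.~\eqref{eq:Gamma}. For each atom $x$, take $\lfloor d\,\nu(\{x\})\rfloor$ of the $w_n'$ equal to $x$. Lemma~\ref{lem:trace} gives $\E\Psi(w)=(\Lambda(\nu)+o(1))d^{1/p}$.

In both cases, part (a) follows from Eq.~\eqref{eq:conc} for a single $w$. For part (b), take for each $J$ a $\delta$-net of the unit ball of $\ell_q$. The maximum of $\Psi$ over the ball is at most $(1-\delta)^{-1}$ times its maximum over the net. There are $\exp\mathcal O(r\log d)$ choices of $J$ and of a net point, and $r\log d=o(d\,r^{2/p})$ for both $r=1$ and $r=d$. A union bound in Eq.~\eqref{eq:conc}, with $\delta$ small, completes the proof.
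\end{proof}

Because $\xi_n\le1$, the quantity $T_J$ is nonincreasing in $p$. Comparing part (a) for general $c$ with part (b) for $c=2$ shows that $\Gamma_+\le64/27$ and $\Gamma_-<1/3$ for every $c\ge2$.

\section{Uniform bounds and proofs of Theorems \ref{thm:main} and \ref{thm:clip}}\label{app:uniform}

We use symmetrization and the vector contraction inequality \cite{Maurer} in the following form. Let $Y_n$ be i.i.d.\ bounded random matrices whose law is invariant under multiplication by a phase. Let $\mathcal Z$ be a compact set of matrices, and let $h:\mathbb C\to\mathbb R$ be Lipschitz. Then
\begin{equation}
\E\max_{Z\in\mathcal Z}\Big|\sum_{n\le N}\big[h(\Tr Z^\dagger Y_n)-\E h(\Tr Z^\dagger Y_n)\big]\Big|
\le C\,{\rm Lip}(h)\ \E\max_{Z\in\mathcal Z}\Big|\Tr Z^\dagger\sum_{n\le N}Y_n\Big| .
\label{eq:contr}
\end{equation}
The next proof separates a truncated sum from a few large terms, as in Ref.~\cite{ALPT}. Lemma~\ref{lem:few} lets us evaluate the large terms exactly.

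\begin{lem}\label{lem:many}
If $rd^c=\mathcal O(N)$ and $N\le d^p$, then uniformly over the states $\psi$ of class $y$,
\begin{equation}
F_{-y}(\psi)\le c!+\Gamma_y\frac{rd^c}N+o(1),\qquad F_y(\psi)\ge\Delta_{yy}-o(1).
\end{equation}
\end{lem}

\begin{proof}
There is a set $\mathcal N\subset\mathcal M_y$ of at most $e^{Cdr}$ points on which every seminorm attains at least half of its maximum over $\mathcal M_y$. For $y=-1$, take a $\frac12$-net in operator norm. For $y=+1$, take $a$ and $b$ in a $\frac14$-net of the sphere. For fixed $Z$, the variable $\xi_n(Z)^2$ is Beta$(1,d-1)$, so
\begin{equation}
\E\exp(d\,\xi_n(Z)^2/2)\le2.
\label{eq:subg}
\end{equation}
The sub-Gaussian maximal inequality over $\mathcal N$ then gives $\E\|\sum_nX_n\|_{(y)}\le C\sqrt{Nr}$.

{\it Small overlaps.} Put $\tau=d^{-1/2}\log d$ and apply Eq.~\eqref{eq:contr} with $h(z)=\min\{|z|,\tau\}^p$. Uniformly in $Z$,
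\begin{equation}
\frac{d^c}N\sum_n\min\{\xi_n(Z),\tau\}^p\le c!+o(1),
\label{eq:small}
\end{equation}
because the mean is at most $c!$ and the expected maximal deviation is at most
$Cd^c\tau^{p-1}\sqrt{r/N}=C(\log d)^{p-1}\sqrt{dr/N}\to0$.

{\it Large overlaps.} Use Eq.~\eqref{eq:subg}, Markov's inequality and a union bound over $\mathcal N$ and over index sets. With high probability, for all $J$ and $Z$,
\begin{equation}
\sum_{n\in J}\xi_n(Z)^2\le C\Big(r+\frac{|J|\log d}d\Big).
\end{equation}
The $j$th largest overlap therefore satisfies $\xi_{(j)}^2\le C(r/j+d^{-1}\log d)$. If it exceeds $\tau$ and $d$ is large, this implies $\xi_{(j)}^2\le2Cr/j$. For any fixed $L$ and $\delta>0$, Lemma~\ref{lem:few}(b) bounds the $Lr$ largest terms, and so
\begin{equation}
\sum_{n:\,\xi_n>\tau}\xi_n^p\le(\Gamma_y+\delta)r+\sum_{j>Lr}\Big(\frac{2Cr}j\Big)^c\le\big(\Gamma_y+\delta+(2C)^cL^{1-c}\big)r .
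\end{equation}
Since $\delta$ and $1/L$ are arbitrarily small, this and Eq.~\eqref{eq:small} prove the first bound.

{\it Examples of the same class.} Write $F_y=N^{-1}\sum_n|\Tr Z^\dagger Y_n|^p$, where $Y_n$ is $d/r$ times a uniform element of $\mathcal M_y$. Replace $|z|^p$ by the smaller function $h(z)=\min\{|z|^p,W\}$. As $k$ has bounded second moment, the mean decreases by at most $C/W$. By Eq.~\eqref{eq:contr}, it remains to check that $\E\|\sum_nY_n\|_{(y)}=o(N)$.

For $y=-1$, the inequality $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ bounds this expectation by $d\sqrt N$. For $y=+1$, the matrix $M=\sum_na_nb_n^\dagger$ satisfies $\E\Tr(MM^\dagger)^2\le N+2N^2/d$, which gives the bound $d(N+2N^2/d)^{1/4}$. Both bounds are $o(N)$ when $rd^2=\mathcal O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize $f$ as in Eq.~\eqref{eq:form}. By Eq.~\eqref{eq:Delta}, $\Delta_{yy}-c!-yg\to g$ for both labels. For a test state independent of the training set, Chebyshev's inequality therefore gives $yf=g+o(1)$. This proves the claim about random test states.

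If $N\ge(1+\epsilon)N_y$, Lemma~\ref{lem:many} gives $yf\ge g(1-N_y/N)-o(1)$ uniformly on class $y$, which proves part 1.

Let $N\le(1-\epsilon)N_y$. Choose $\gamma$ with $(1-\epsilon)\Gamma_y<\gamma<\Gamma_y$, and take $L$ from Lemma~\ref{lem:few}(a). If $N\ge2Lr$, let $Z$ attain $T_{\{1,\dots,Lr\}}$. It is independent of all other examples, so Chebyshev's inequality gives
\begin{equation}
F_y=\Delta_{yy}+o(1),\qquad F_{-y}\ge c!+\frac{r(\gamma d^c-Lc!)}N-o(1).
\end{equation}
The middle term in the second bound exceeds $g$ by at least a positive constant for large $d$. Hence $yf<0$ with high probability. If $N<2Lr$, choose $Z$ depending only on $X_1$, with $\xi_1(Z)=1$. Then $F_y=\Delta_{yy}+o(1)$ while $F_{-y}\ge d^c/N\to\infty$, and again $yf<0$.
\end{proof}

The same independence argument applies to the explicit states of the main text. The two sums used there have norms $2\sqrt2+o(1)$ and $(\frac{16}{25}+o(1))d$. By H\"older's inequality, the corresponding values of $\sum_n\xi_n^4$ are at least $\frac{64}{27}-o(1)$ and $((4/5)^5-o(1))d$.

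\begin{proof}[Proof of Theorem \ref{thm:clip}]
Choose $W$ so that clipping changes each $\Delta_{yy'}$ by at most $g/10$. The clipped offset is then within $g/10+o(1)$ of $g$. Apply Eq.~\eqref{eq:contr} with $h(z)=\min\{|z|^p,W\}$, with $Y_n=d\psi_n$, and with $\mathcal Z$ the set of all pure states. The maximal deviation of each clipped $F_\pm$ from its mean has expectation at most $C\,{\rm Lip}(h)\,d/\sqrt N$. This is at most $g/10$ when $N$ is a sufficiently large multiple of $d^2$. Changing one example changes the maximal deviation by at most $W/N$, so it exceeds its expectation by at most $o(1)$. Thus $yf\ge g/2-o(1)$ on both classes.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

{\it Existence.} Discard examples until $N=\lceil(1+\epsilon)N_-/2\rceil$. By Lemma~\ref{lem:many}, $F_+-F_-$ is at least $2g-o(1)$ on all separable states and at most $2g/(1+\epsilon)+o(1)$ on all maximally entangled states. Subtracting $2g/(1+\epsilon/2)$ gives an error-free expansion.

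For the converse we construct one probability distribution on each class, and show that no error-free expansion is compatible with their mean kernel values.

{\it Two distributions.} Fix a small $\delta>0$. By Lemma~\ref{lem:few} there is an integer $L$ such that, for sets $J$ of $\ell=Ld$ separable examples and for large $d$,
\begin{equation}
\Gamma_--\delta\le\gamma_d:=\E T_J/d\le1/3 .
\end{equation}
Additional examples only enlarge the class \eqref{eq:exp}. If $\delta$ is small enough in terms of $\epsilon$, we may therefore assume that
\begin{equation}
N=\big\lfloor\gamma_d\,d^{c+1}/(2g+\delta)\big\rfloor .
\label{eq:N}
\end{equation}

Let $U_J$ be a unitary attaining $T_J$. To choose it symmetrically, we permute the examples in $J$ at random, apply a common pair of Haar-random local unitaries, select a maximizer measurably, and undo the local unitaries. The law of $U_J$ given the examples is then covariant under local unitaries, and its marginal law is Haar.

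Let $\mu_-$ be the distribution of $U_J/\sqrt d$ for a uniformly random $J$. Let $\mu_+$ be the distribution of the separable state $(U_mb)b^\dagger$, where $U_m/\sqrt d$ is a uniformly chosen entangled example and $b$ is a uniform unit vector. Both distributions depend on the training set. Define
\begin{equation}
v_n=y_n\Big[\int k(\psi_n,\psi)\,d\mu_-(\psi)-\int k(\psi_n,\psi)\,d\mu_+(\psi)\Big].
\end{equation}
We will show that, with high probability,
\begin{equation}
3/d\le v_n\le2\delta\qquad\text{for all }n .
\label{eq:v}
\end{equation}

Write $\mathcal O_*(x)$ for a random variable $Y$ with $(\E|Y|^j)^{1/j}=\mathcal O(x)$ for every fixed $j$. The implied constants may depend on $j$ and $\delta$. An average over all $\ell$-subsets of $N$ i.i.d.\ variables is a convex combination of averages of $\lfloor N/\ell\rfloor$ independent terms \cite{Hoeffding}. If the averaged function is $\mathcal O_*(1)$, the Marcinkiewicz--Zygmund inequality shows that the average differs from its mean by
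\begin{equation}
\mathcal O_*\big(\sqrt{\ell/N}\big)=\mathcal O_*(1/d).
\label{eq:U}
\end{equation}
The same holds for averages over the subsets that contain or avoid a given index, with the mean taken conditionally on that variable.

{\it Separable examples.} Let $y_n=+1$. A fraction $\ell/N$ of the sets $J$ contain $n$. For those sets, symmetry gives $\E[\xi_n(U_J)^p\mid X_n]=\gamma_d/L$. For the others, $U_J$ is independent of $X_n$. By Eqs.~\eqref{eq:N} and \eqref{eq:U},
\begin{equation}
\int k(\psi_n,\cdot)\,d\mu_-=\frac{\gamma_dd^{c+1}}N+\Delta_{+-}+\mathcal O_*(1/d)=c!^2+\delta+\mathcal O_*(1/d).
\end{equation}
Given $X_n$, the integral against $\mu_+$ is an average of $N$ independent terms with mean $\Delta_{++}$. Hence $v_n=\delta+\mathcal O_*(1/d)$.

{\it Entangled examples.} Let $y_m=-1$. In the integral against $\mu_+$, the example $m$ contributes $d^c/N$. The other $N-1$ terms are independent given $U_m$, with mean $\Delta_{+-}$. Thus
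\begin{equation}
\int k(\psi_m,\cdot)\,d\mu_+=c!+\frac1d\Big[\frac{2g+\delta}{\gamma_d}-c!\binom c2\Big]+\mathcal O_*(d^{-3/2}).
\label{eq:plus}
\end{equation}
The bracket is bounded. It is at least $4g\ge4$, because $\gamma_d\le1/3$ and $\binom c2\le c!-1$. We claim that
\begin{equation}
G:=\int k(\psi_m,\cdot)\,d\mu_-=c!+\mathcal O_*(d^{-3/2}).
\label{eq:minus}
\end{equation}

Since $U_J$ is Haar, $\E[G\mid U_m]=c!$. For a separable example $X_n=ab^\dagger$, the part of $G$ that depends on $X_n$ is $(\ell/N)G_n$, where $G_n$ averages $|\Tr U_JU_m^\dagger|^p$ over the sets $J\ni n$. Given $X_n$ and $U_m$, the law of such a $U_J$ is invariant under left multiplication by $1\oplus V$, where $V$ is any unitary on $a^\perp$. This multiplication turns the trace into $z+\Tr VB$. Here $z=a^\dagger U_JU_m^\dagger a$, and $B$ is the compression of $U_JU_m^\dagger$ to $a^\perp$. The singular values of $B$ are $1,\dots,1,|z|$.

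For Haar-random $V$ and fixed $j$, the Weingarten formula \cite{CS} gives
\begin{equation}
\E_V|\Tr VB|^{2j}=j!\sum_{\pi\in S_j}{\rm Wg}(\pi,d-1)\prod_{\text{cycles }\sigma\text{ of }\pi}\Tr(BB^\dagger)^{|\sigma|}=j!+\mathcal O(1/d).
\end{equation}
Indeed, each trace is $d+\mathcal O(1)$, and ${\rm Wg}(\pi,d-1)=d^{-j}(\delta_{\pi,\rm id}+\mathcal O(1/d))$. The law of $\Tr VB$ is invariant under phases, so
$\E_V|z+\Tr VB|^p=c!+\mathcal O(1/d+|z|^2)$.
Unconditionally, $|z|^2$ is Beta$(1,d-1)$ and hence $\mathcal O_*(1/d)$. Together with Eq.~\eqref{eq:U}, this gives $G_n=c!+\mathcal O_*(1/d)$.

Now reveal $U_m$ and then the separable examples one at a time. Each martingale increment of $G$ is $\mathcal O_*(\ell/(Nd))=\mathcal O_*(1/N)$. Burkholder's inequality gives $G-c!=\mathcal O_*(N^{-1/2})$, which proves Eq.~\eqref{eq:minus}.

By Markov's inequality with a moment $j>4(c+1)$, the error terms in all $2N$ values $v_n$ are, with high probability, at most $d^{1/4}$ times their stated order. This proves Eq.~\eqref{eq:v}.

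{\it Conclusion.} Suppose that Eqs.~\eqref{eq:rows} and \eqref{eq:v} hold and that $f=\sum_n\alpha_ny_nk(\psi_n,\cdot)+\beta$ is error-free. Put $A=\sum_n|\alpha_n|>0$ and $A'=\sum_{n:\alpha_n<0}|\alpha_n|$. Then
\begin{equation}
0>\int f\,d\mu_--\int f\,d\mu_+=\sum_n\alpha_nv_n\ge\frac3d(A-A')-2\delta A' .
\end{equation}
For $d\ge3/\delta$ this forces $A'\ge A/(\delta d)$.

On the other hand, the uniform averages of $f$ over the two classes have opposite signs, and both lie within $CA$ of $\beta$. Hence $|\beta|\le CA$. If $\alpha_n<0$, correctness at $\psi_n$ requires
\begin{equation}
d^p|\alpha_n|\le\sum_{m\ne n}|\alpha_m|\,k(\psi_m,\psi_n)+|\beta| .
\end{equation}
Summing over such $n$ and using Eq.~\eqref{eq:rows} gives $d^pA'\le CNA$. Since $N\le d^{c+1}$ and $c\ge2$, we obtain $A'\le CA/d$, with $C$ independent of $\delta$. For $\delta<1/C$ the two bounds on $A'$ contradict each other. \hfill$\qed$

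\end{document}
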